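\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\Delta t}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mm}{minmod}
\allowdisplaybreaks

\title{The minmod scheme preserves local boundary feedback stabilisation
of nonlinear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The artificial viscosity of a limited scheme is a nonlinear, non-differentiable function of the solution. Its effect on boundary feedback control is analysed for the fully discrete second-order Roe scheme with the minmod limiter. The analysis covers strictly hyperbolic systems of conservation laws in one dimension, with any number of equations and non-zero speeds. The feedback satisfies the dissipativity condition $\rho_2<1$ of the continuous theory, the CFL number is less than one, and the initial data are compatible and small in $H^2$. On all sufficiently fine meshes the numerical solution then decays exponentially for all time, with constants and a smallness threshold independent of the mesh. Every rate below that of the continuous Lyapunov function is attained. For data small in $H^3$ the $L^2$ error is of order $\Delta x^{3/2}$, uniformly in time. The same method gives order $3/2$ on finite time intervals for periodic $H^3$ solutions of arbitrary size. This is a convergence theorem of Strang's type for a limited scheme.
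\end{abstract}

\section{Introduction}

A constant state of a nonlinear hyperbolic system on an interval can be stabilised by feeding the outgoing waves back into the incoming ones. Coron, Bastin and d'Andr\'ea-Novel \cite{CBN} proved that the closed loop is locally exponentially stable in $H^2$ if the linearised feedback matrix $K$ is a strict contraction after a diagonal scaling. This condition is written $\rho_2(K)<1$. The theory and its applications to gas pipelines and open channels are described in \cite{BC}.

The numerical counterpart of this theory is concerned mainly with first-order schemes. Discrete Lyapunov functions for the upwind scheme were introduced in \cite{BH}. They were extended to linear balance laws in \cite{BW18,GH,GS} and to three-point schemes in several dimensions in \cite{HHMT}. The results for quasilinear systems in \cite{BH,CHK} assume a diagonal form and hold on a finite time horizon. Banda and Weldegiyorgis \cite{BW} estimated the influence of the viscosity of the upwind scheme on the decay rate of linear systems, and proposed higher-order schemes as the next problem. Limited second-order schemes are used in computations, for instance in \cite{HT}. We know of no proof that they inherit the decay.

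The obstacle is that little is known about such schemes even without boundaries. Strang's convergence theorem \cite{Strang} requires a smooth scheme with a stable linearisation, and the minmod limiter is not differentiable. For linear advection, Konyagin, Popov and Trifonov \cite{KPT} proved $\ell^2$ stability of the differences for minmod-type schemes and derived error estimates. Popov and Trifonov \cite{PT} obtained the order $5/8$ for monotone data with one derivative; see also \cite{Despres} for quadratic stability of limiters. For nonlinear systems, the estimate in \cite{CMS} concerns first-order schemes, and the estimate for limited schemes in \cite{Leotta} is conditional on a bound for the total variation.

We show that the theorem of \cite{CBN} holds for the conservative Roe scheme with the minmod limiter, uniformly in the mesh (Theorem~\ref{thm:main}). The condition on $K$ and the class of small $H^2$ data are those of the continuous result. We require a fine mesh and a CFL number less than one. No Riemann invariants, entropy or a priori bound on the numerical solution are assumed. For data small in $H^3$ the error is of order $3/2$, uniformly in time. The same order holds on finite time intervals for periodic $H^3$ solutions of any size, with extrema and sonic points allowed (Theorem~\ref{thm:periodic}). We are not aware of an earlier estimate of order greater than one for the minmod scheme on solutions with extrema.

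Three ideas are borrowed. Working with differences and splitting the data into monotone parts goes back to \cite{KPT}. The equations for the wave strengths are a discrete form of those of John \cite{John}. Controlling the nonlinear terms by an error estimate and an inverse inequality is Strang's device. The new ingredient is a pointwise and strict dissipation inequality for the minmod scheme. It survives variable coefficients, boundaries and the subtraction of a smooth function, and so it takes the place of linearisation.

Section~\ref{sec:problem} sets up the problem and explains the mechanism on the modified equation. Section~\ref{sec:main} contains the scheme, the theorems and their proofs. They are applied to the wave, isothermal Euler, Saint-Venant and Euler equations in Section~\ref{sec:examples}.

\section{Motivation and Definition of the Problem}\label{sec:problem}

Let $f$ be smooth and consider
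\begin{equation}\label{eq:pde}
\partial_tu+\partial_xf(u)=0,\qquad u(0,\cdot)=u_0,\qquad (t,x)\in[0,\infty)\times[0,1],
\end{equation}
with $u(t,x)\in\R^m$. The characteristic speeds at the constant state to be stabilised are assumed to be real, distinct and non-zero. After an affine change of variables this state is zero, and
\[
f(0)=0,\qquad f'(0)=\bar\Lambda=\diag(\bar a_1,\dots,\bar a_m).
\]
Put $\xi_i(x)=x$ if $\bar a_i>0$ and $\xi_i(x)=1-x$ if $\bar a_i<0$. The $i$-th components of $u_\inn,u_\out\in\R^m$ are the values of $u^i$ at $\xi_i=0$ and at $\xi_i=1$, respectively. The feedback is
\begin{equation}\label{eq:bc}
u_\inn(t)=G(u_\out(t)),\qquad G\text{ smooth},\quad G(0)=0,\quad K:=G'(0).
\end{equation}
Let $\rho_2(K)=\inf_Q\|QKQ^{-1}\|_2$, where $Q$ ranges over the positive diagonal matrices. Data $u_0\in H^s$ are \emph{compatible} if \eqref{eq:bc} and its first $s-1$ time derivatives, computed from \eqref{eq:pde}, hold at $t=0$. We write
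\[
[v(t)]_k=\sum_{p+q\le k}\|\partial_t^p\partial_x^qv(t,\cdot)\|_{L^2}.
\]

\begin{thm}[{\cite{CBN} for $s=2$; \cite[Section 4.5]{BC} for $s=3$}]\label{thm:cont}
Let $\rho_2(K)<1$ and $s\in\{2,3\}$. There are $\delta,\beta,C>0$ such that, for compatible data with $\|u_0\|_{H^s}\le\delta$, problem \eqref{eq:pde}, \eqref{eq:bc} has a unique solution $u\in C([0,\infty);H^s)$, and $\|u(t)\|_{H^s}\le Ce^{-\beta t}\|u_0\|_{H^s}$.
\end{thm}

By the equation, $[u(t)]_s$ obeys the same bound. A quadratic Lyapunov function with weights proportional to $e^{-2\gamma\xi_i/|\bar a_i|}$ gives the decay rate $\gamma$ for the linearised problem whenever $\gamma$ is less than
\begin{equation}\label{eq:gammastar}
\gamma_*:=\sup\big\{\gamma:\ \rho_2\big(Ke^{\gamma|\bar\Lambda|^{-1}}\big)<1\big\}.
\end{equation}
The function of $\gamma$ in \eqref{eq:gammastar} is non-decreasing, and $\gamma_*\in(0,\infty]$ if $\rho_2(K)<1$. The question is whether a limited scheme for the nonlinear problem reproduces these rates.

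The following formal computation is not used in the proofs. For $f(u)=au$ with $a>0$, mesh width $h$ and Courant number $\nu$, the modified equation of the minmod scheme is
\[
\partial_tu+a\partial_xu=\frac{a(1-\nu)h^2}{12}\,
\partial_x\Big((1-2\nu)u_{xx}+3\sgn(u_x)|u_{xx}|\Big).
\]
Multiplication by $-u_{xx}$ gives, for a periodic solution with non-degenerate extrema,
\[
\frac{d}{dt}\int u_x^2\,dx=-\frac{a(1-\nu)h^2}{2}\sum_{x:\,u_x(t,x)=0}u_{xx}(t,x)^2 .
\]
This suggests a Lyapunov function at the level of $H^1$. For a nonlinear system such an estimate closes only if the gradient is small in $L^\infty$. A maximum principle cannot supply this bound, since $\rho_2(K)<1$ does not imply stability in $C^1$ \cite{CN}. We shall obtain it by proving that the numerical solution stays within $O(\sqrt h)$ of a smooth function in $H^1$.

\section{Main results}\label{sec:main}

Let $h=\Delta x=1/J$, $x_j=jh$ and $t^n=n\dt$. The ratio $\lambda=\dt/h$ is fixed and satisfies
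\begin{equation}\label{eq:cfl}
\lambda\max_i|\bar a_i|<1.
\end{equation}
The unknowns $U_j^n$ are attached to the nodes $j=0,\dots,J$, and $U_j^0=u_0(x_j)$. Edge $j$ joins the nodes $j-1$ and $j$. We write $\nabla v_j=v_j-v_{j-1}$ and often omit the index $n$.

Let $A(u,v)$ be a smooth Roe matrix \cite{Roe}, so that $A(u,v)(v-u)=f(v)-f(u)$ and $A(u,u)=f'(u)$. Near zero we have $A=R\Lambda L$ with smooth $\Lambda=\diag(a^i)$, $R=(r^1,\dots,r^m)$ and $L=R^{-1}$, normalised by $R(0,0)=I$. For any such function $\psi(u,v)$ we put $\psi_j=\psi(U_{j-1},U_j)$ and $\psi(u)=\psi(u,u)$. The wave strengths $d_j\in\R^m$ are defined by
\[
\nabla U_j=hR_jd_j,\qquad j=1,\dots,J.
\]
The sequences $d_j$, $R_j$, $\Lambda_j$ are continued as constants for $j\le1$ and for $j\ge J$. For each family $i$, whose index is suppressed, let
\[
\nu_j^\pm=\max(\pm\lambda a_j,0),\qquad \nu_j=\lambda|a_j|,\qquad c_j=\nu_j(1-\nu_j),\qquad \sigma_j=\mm(d_j,d_{j+1}).
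\]
Here $\mm(p,q)$ is the median of $p$, $q$ and $0$. The limited strength is $\tilde d_j=\sigma_{j-1}$ if $a_j\ge0$ and $\tilde d_j=\sigma_j$ otherwise. One time step consists of
\begin{equation}\label{eq:scheme}
U_j^*=U_j^n-hW_j,\qquad
W_j=\sum_{i=1}^m\Big(\nu_j^+d_jr_j-\nu_{j+1}^-d_{j+1}r_{j+1}+\tfrac12\nabla(c\,\tilde d\,r)_{j+1}\Big)^i
\end{equation}
for $j=0,\dots,J$, followed by the feedback
\begin{equation}\label{eq:dbc}
U_\inn^{n+1}=G(U^*_\out),\qquad U^{n+1}=U^*\text{ in all other entries}.
\end{equation}

\begin{rem}
This is the standard flux-limited scheme \cite{LeVeque,Sweby}, with the waves extrapolated at the boundary. At the interior nodes it reads $U_j^{n+1}=U_j^n-\lambda\nabla F_{j+1}$, with
\begin{equation}\label{eq:flux}
F_j=F^{LW}(U_{j-1},U_j)+\frac h{2\lambda}\sum_i\big(c_j(\tilde d_j-d_j)r_j\big)^i,
\end{equation}
where $F^{LW}(u,v)=\frac12(f(u)+f(v))-\frac\lambda2A(u,v)^2(v-u)$ is the Lax--Wendroff flux. The last term of \eqref{eq:flux} is the artificial viscosity added by the limiter.
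\end{rem}

We put $\|v\|^2=h\sum_j|v_j|^2$, summed over the nodes or edges in $[0,1]$ on which $v$ is defined, and
\[
\|U\|_{H^1_h}=\|U\|+\|h^{-1}\nabla U\|,\qquad
\|U\|_{W^{1,\infty}_h}=\max_j|U_j|+\max_j|h^{-1}\nabla U_j|.
\]
Continuous functions are identified with their nodal values inside these norms.

\begin{defn}[Mesh-uniform exponential stability]\label{def:stab}
The scheme \eqref{eq:scheme}, \eqref{eq:dbc} is locally exponentially stable with rate $\gamma$, uniformly in the mesh, if there are $\delta,h_0,C>0$ with the following property. For $h\le h_0$ and compatible data with $\|u_0\|_{H^2}\le\delta$, the solution $U^n$ is defined for all $n\ge0$ and
\begin{equation}\label{eq:decay}
\|U^n\|_{H^1_h}\le Ce^{-\gamma t^n}\|U^0\|_{H^1_h}.
\end{equation}
\end{defn}

\begin{thm}[Stability and convergence]\label{thm:main}
In the setting of Section~\ref{sec:problem}, assume $\rho_2(K)<1$ and \eqref{eq:cfl}.
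\begin{itemize}
\item[(i)] The scheme is stable in the sense of Definition~\ref{def:stab} with every rate $\gamma\in(0,\gamma_*)$.
\item[(ii)] For $s\in\{2,3\}$ there are $\delta,h_0,\beta,C>0$ such that, for $h\le h_0$, compatible data with $\|u_0\|_{H^s}\le\delta$, and all $n\ge0$,
\begin{align}
\|U^n\|_{W_h^{1,\infty}}&\le Ce^{-\beta t^n}\|u_0\|_{H^s},\label{eq:lip}\\
\|U^n-u(t^n)\|+h^{1/2}\|U^n-u(t^n)\|_{H^1_h}&\le Ch^{s/2}e^{-\beta t^n}\|u_0\|_{H^s}.\label{eq:error}
\end{align}
\end{itemize}
\end{thm}

The proof rests on three lemmas and a one-step Lyapunov estimate. \emph{Formulas for a single family are written for a non-negative speed. For a negative speed they hold with the nodes and edges numbered from right to left.}

Put $S_j=\nabla\sigma_j$. Since $\sigma_j$ lies between $d_j$ and $d_{j+1}$, we have $|\sigma_j-d_j|\le|\nabla d_{j+1}|$ and $|S_j|\le|\nabla d_j|+|\nabla d_{j+1}|$. We shall use the following identity, which is checked by expanding both sides. If $\Psi_j=z_j+\frac{1-\nu}2S_j$ and $\Psi_{j-1}$ is arbitrary, then, with $c=\nu(1-\nu)$,
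\begin{equation}\label{eq:id}
(z_j-\nu\nabla\Psi_j)^2-z_j^2=-\nu\nabla(\Psi^2)_j-c\,\nabla\Psi_j(\nabla\Psi_j-S_j).
\end{equation}

\begin{lem}[Dissipation of the limiter]\label{lem:diss}
Let $(d_j)_{j\in\mathbb Z}$ be a real sequence. There are numbers $D_j^\pm\ge0$ and smooth functions $H_j$ on $[0,1)$ such that, for $0<\nu<1$ and $X_j=\nabla d_j+\frac{1-\nu}2\nabla S_j$,
\begin{equation}\label{eq:diss}
X_j(X_j-S_j)\ge\frac{1-\nu}4D_j^++\frac\nu4D_j^-+H_j(\nu)-H_{j-1}(\nu).
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $|H_j(\nu)|+|H_j'(\nu)|\le C(1-\nu)^{-2}(|\nabla d_j|^2+|\nabla d_{j+1}|^2)$ with an absolute constant $C$;
\item[(b)] $(\nabla^2d_j)^2\le4(D_j^++D_{j-1}^-)$;
\item[(c)] if $\nabla d_j=0$, then $S_j^2\le D_j^-$ and $S_{j-1}^2\le D_j^+$.
\end{itemize}
\end{lem}

\begin{proof}
Expansion gives
\[
X_j(X_j-S_j)=\nu\nabla d_j(\nabla d_j-S_j)+(1-\nu)\nabla d_j(\nabla d_j-S_{j-1})
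-\frac c4(\nabla S_j)^2-\frac{1-\nu}4\nabla(S^2)_j .
\]
Suppose first that $d\ge0$. Write $\nabla d_j=p_j-q_j$ with $p_j,q_j\ge0$ and $p_jq_j=0$. Then $\sigma_j=d_j-q_{j+1}$ and $\sigma_{j-1}=d_j-p_j$, so that $S_j=p_j-q_{j+1}$. Consequently
\begin{align*}
\nabla d_j(\nabla d_j-S_j)&=p_jq_{j+1}+\tfrac12(\nabla q_{j+1})^2-\tfrac12\nabla(q^2)_{j+1},\\
\nabla d_j(\nabla d_j-S_{j-1})&=p_{j-1}q_j+\tfrac12(\nabla p_j)^2+\tfrac12\nabla(p^2)_j,\\
c(\nabla S_j)^2=c(\nabla p_j-\nabla q_{j+1})^2&\le(1-\nu)(\nabla p_j)^2+\nu(\nabla q_{j+1})^2.
\end{align*}
This proves \eqref{eq:diss} with
\[
D_j^+=(\nabla p_j)^2,\qquad D_j^-=(\nabla q_{j+1})^2,\qquad
H_j=\tfrac{1-\nu}2p_j^2-\tfrac\nu2q_{j+1}^2-\tfrac{1-\nu}4S_j^2 .
\]
Put $\Phi=d+\frac{1-\nu}2S$, so that $X=\nabla\Phi$, and $\hat d=d-\nu X$. Since $0\le\sigma_j\le\min(d_j,d_{j+1})$, we also have
\[
\hat d_j=(1-\nu)d_j+\nu d_{j-1}-\tfrac c2(\sigma_j-2\sigma_{j-1}+\sigma_{j-2})\ge0 .
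\]

In general let $d^\uparrow=\max(d,0)$ and $d^\downarrow=\max(-d,0)$, and mark the quantities formed from these sequences by the same arrows. The minmod function satisfies $\sigma=\sigma^\uparrow-\sigma^\downarrow$. Hence $S$, $\Phi$, $X$ and $\hat d$ split in the same way. Apply \eqref{eq:id} to $d$, $d^\uparrow$ and $d^\downarrow$, and use $d^\uparrow d^\downarrow=0$:
\[
X(X-S)=X^\uparrow(X^\uparrow-S^\uparrow)+X^\downarrow(X^\downarrow-S^\downarrow)
+\frac2c\,\hat d^\uparrow\hat d^\downarrow+\frac2{1-\nu}\nabla(\Phi^\uparrow\Phi^\downarrow).
\]
The third term is non-negative. Thus \eqref{eq:diss} holds with $D^\pm=D^{\pm,\uparrow}+D^{\pm,\downarrow}$ and $H=H^\uparrow+H^\downarrow+\frac2{1-\nu}\Phi^\uparrow\Phi^\downarrow$.

The product $\Phi_j^\uparrow\Phi_j^\downarrow$ vanishes unless $d_{j-1},d_j,d_{j+1}$ take both signs. In that case all three are bounded by $|\nabla d_j|+|\nabla d_{j+1}|$. This gives (a). Property (b) follows from $\nabla d=p^\uparrow-q^\uparrow-p^\downarrow+q^\downarrow$. If $\nabla d_j=0$, these four numbers vanish at $j$. Then $S_j=q^\downarrow_{j+1}-q^\uparrow_{j+1}$ and $S_{j-1}=p^\uparrow_{j-1}-p^\downarrow_{j-1}$ are differences of non-negative numbers, which gives (c).
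\end{proof}

We turn to the equation for the wave strengths. Let $V$ satisfy $\partial_tV+\partial_xf(V)=\varrho$, and put $w=L(V)V_x$. Then $V_t=-R\Lambda w+\varrho$, and differentiation gives
\begin{equation}\label{eq:john}
\begin{gathered}
\partial_tw+\Lambda(V)\partial_xw=B(V,w)+L\varrho_x+L'[\varrho]Rw,\\
B(V,w):=-L\,(R\Lambda)'[Rw]\,w-L'[R\Lambda w]\,Rw .
\end{gathered}
\end{equation}
Here $\psi'[v]$ is the derivative of $u\mapsto\psi(u,u)$ in the direction $v$, and all matrices are evaluated at $V$. For the scheme we put
\[
\Phi_j=d_j+\tfrac{1-\nu_j}2S_j\quad\text{for each family},\qquad
\chi_j=\sum_{i}\sum_{|k-j|\le2}\big(|\nabla d^i_k|+h|d^i_k|\big).
\]

\begin{lem}[Wave strengths]\label{lem:john}
Let $\|U^n\|_{W_h^{1,\infty}}\le\varepsilon$ with $\varepsilon$ small. For $2\le j\le J-1$,
\begin{align}
W_k&=\lambda R(U_j)\Lambda(U_j)d_j+O(\chi_j),\qquad k=j-1,j,\label{eq:W}\\
d_j^{n+1,i}&=d_j^i-\nu_j^i\nabla\Phi_j^i+\dt\,B^i(U_j,d_j)+O(\varepsilon h\chi_j).\label{eq:djohn}
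\end{align}
\end{lem}

\begin{proof}
The expression $W_k$ is bilinear in the coefficients $\nu^\pm r$, $\nu^\pm(1-\nu)r$ and the data $d,\sigma$. For $k=j-1,j$ the coefficients differ from those of edge $j$ by $O(\varepsilon h)$, and the data differ from $d_j$ by $O(\chi_j)$. This gives \eqref{eq:W}.

The difference $\nabla W_j$ vanishes when both coefficients and data are frozen at edge $j$. Up to $O(\varepsilon h\chi_j)$, it is therefore the sum of its value with frozen coefficients and its value with frozen data. With frozen coefficients, family $i$ contributes
\[
\nu_j\big(\nabla d_j+\tfrac{1-\nu_j}2\nabla S_j\big)r_j=\nu_j\nabla\Phi_j\,r_j+O(\varepsilon h\chi_j).
\]
With frozen data its contribution to $W_k$ is
\[
d_j^i\Big(\tfrac\lambda2\big((ar)_k+(ar)_{k+1}\big)-\tfrac{\lambda^2}2\nabla(a^2r)_{k+1}\Big),
\]
in which the terms containing $|a|$ have cancelled. For smooth $\psi$ and $k=j,j+1$, Taylor's formula gives $\nabla\psi_k=h\psi'[Rd_j]+O(h\chi_j)$, with matrices evaluated at $U_j$. Hence
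\[
\nabla W_j=\sum_i\nu_j^i\nabla\Phi_j^i\,r_j^i+\dt\,(R\Lambda)'[Rd_j]\,d_j+O(\varepsilon h\chi_j).
\]
By \eqref{eq:W}, $L_j^{n+1}-L_j=-\dt\,L'[R\Lambda d_j]+O(h\chi_j)$ and $h^{-1}\nabla U_j^{n+1}=Rd_j+O(\chi_j)$. Inserting these relations in
\begin{equation}\label{eq:dplus}
d_j^{n+1}-d_j=h^{-1}L_j\nabla(U^{n+1}-U^n)_j+h^{-1}(L_j^{n+1}-L_j)\nabla U_j^{n+1}
\end{equation}
gives \eqref{eq:djohn}.
\end{proof}

Fix $0<\gamma<\gamma'<\gamma_*$. By \eqref{eq:gammastar} there are a positive matrix $Q=\diag(Q_i)$ and $\kappa>0$ with
\begin{equation}\label{eq:Q}
|QKy|^2-\big|Qe^{-\gamma'|\bar\Lambda|^{-1}}y\big|^2\le-\kappa|y|^2,\qquad y\in\R^m .
\end{equation}
Put $P^i(x)=Q_i^2|\bar a_i|e^{-2\gamma'\xi_i(x)/|\bar a_i|}$ and $P_j^i=P^i(x_j-h/2)$.

\begin{defn}[Discrete Lyapunov function]
Given a comparison function $V(t,x)$, let $\bar d_j^n$ be the mean of $w=L(V)V_x$ over $[x_{j-1},x_j]$ at time $t^n$, continued as a constant for $j\le1$ and $j\ge J$. We set
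\[
z_j^n=d_j^n-\bar d_j^n,\qquad \cL^n[V]=h\sum_{j=1}^J\sum_{i=1}^mP_j^i\,(z_j^{n,i})^2 .
\]
\end{defn}

\begin{prop}[One time step]\label{prop:step}
There are $\varepsilon,h_0,C>0$ with the following property. Let $h\le h_0$, $U^n_\inn=G(U^n_\out)$ and $\|U^n\|_{W_h^{1,\infty}}\le\varepsilon$. Let $V$ have the residuals $\varrho=\partial_tV+\partial_xf(V)$ and $b=V_\inn-G(V_\out)$. Suppose that for some $M\ge0$ and all $t\in[t^n,t^{n+1}]$
\begin{equation}\label{eq:V}
[V]_2\le\varepsilon,\qquad [V]_3\le M,\qquad \|\varrho\|_{H^1}+|b|+|b'|\le Mh .
\end{equation}
Then $e=U^n-V(t^n)$ and $z=z^n$ satisfy
\begin{equation}\label{eq:equiv}
\|e\|_{H_h^1}\le C(\|z\|+Mh),\qquad \|z\|\le C(\|e\|_{H_h^1}+Mh),
\end{equation}
and
\begin{equation}\label{eq:step}
\cL^{n+1}[V]\le(1-2\gamma\dt)\,\cL^n[V]+C\dt\,M^2h^2 .
\end{equation}
\end{prop}

\begin{proof}
The positive constants $C,\kappa$, and those implied by $O(\cdot)$, are independent of $n$, $M$ and of all sufficiently small $\varepsilon$, $h$.

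\emph{Step 1: the comparison function.} We have $[w]_1\le C\min(\varepsilon,M)$ and $[w]_2\le CM$. With $H^1\subset L^\infty$ this gives
\begin{equation}\label{eq:dbar}
\begin{gathered}
|\bar d_j|+h^{-1}\|\nabla\bar d\|\le C[V]_2\le C\min(\varepsilon,M),\\
|\nabla\bar d_j|+|\bar d_j^{n+1}-\bar d_j|\le CMh,\qquad
h\sum_{j=3}^J|\nabla^2\bar d_j|^2\le CM^2h^4 .
\end{gathered}
\end{equation}
Let $t,t'\in[t^n,t^{n+1}]$, and let $y_j,y_j'\in[0,1]$ lie within $2h$ of $x_j$. Comparing point values with local means in $x$, one finds for any function $v$ that
\begin{equation}\label{eq:sample}
h\sum_j|v(t,y_j)-v(t',y_j')|^2\le Ch^2\sup_{[t^n,t^{n+1}]}[v]_1^2 .
\end{equation}
Average \eqref{eq:john} over $[t^n,t^{n+1}]\times[x_{j-1},x_j]$. Since $h^{-1}\nabla\bar d_j$ is a local mean of $w_x(t^n)$, estimate \eqref{eq:sample} for $w$ and $w_x$ yields, for $2\le j\le J-1$,
\begin{equation}\label{eq:dbareq}
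\bar d_j^{n+1,i}=\bar d_j^i-\lambda a^i(V_j)\nabla\bar d_j^i+\dt\,B^i(V_j,\bar d_j)+h\tau_j^i,
\qquad\|\tau\|\le CMh,
\end{equation}
where $V_j=V(t^n,x_j)$.

Next, $\nabla V_j=hR(V_j)\bar d_j+O(Mh^2)$ and $|R_j-R(V_j)|\le C(|e_j|+h)$. Therefore
\begin{equation}\label{eq:ez}
|h^{-1}\nabla e_j-R_jz_j|\le C(\varepsilon|e_j|+Mh).
\end{equation}
The boundary conditions give $e_\inn=(K+O(\varepsilon))e_\out-b$. The matrix $I-K$ is invertible, and $|e_\inn-e_\out|\le C\sum_j|\nabla e_j|$. Hence
\begin{equation}\label{eq:poincare}
\max_j|e_j|\le C\Big(\sum_j|\nabla e_j|+|b|\Big).
\end{equation}
For small $\varepsilon$, \eqref{eq:ez} and \eqref{eq:poincare} give $\max_j|e_j|\le C(\|z\|+Mh)$ and \eqref{eq:equiv}.

\emph{Step 2: the boundary.} At each of the two boundary nodes, expand $-(U^*-U^n)/\dt$ in the basis $(a^ir^i)_i$ of the adjacent edge. By \eqref{eq:scheme} and the constant continuation, the coefficient of a family is $d_1$ at its inflow end and $\Phi_J$ at its outflow end.

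Expand $-(U^{n+1}-U^n)/\dt$ in the same bases, and \emph{define} $\Phi_0=d_1+\theta$ to be the coefficient of a family at its inflow end. This defines $\theta\in\R^m$. Since $U^n$ and $U^{n+1}$ both satisfy the feedback law, $|U^{n+1}_j-U^n_j|\le C\varepsilon h$ at all nodes. The correction \eqref{eq:dbc} changes only incoming components, and $R\Lambda=\bar\Lambda+O(\varepsilon)$. So the coefficient at the outflow end is now $\Phi_J+O(\varepsilon|\theta|)$.

Put $\Psi_j=\Phi_j-\bar d_j$ for $0\le j\le J$. Collect the values $\Psi_0$ and $\Psi_J$ of all families in $\Psi_\inn$ and $\Psi_\out$, and set
\[
\cD=\sum_i\sum_{j=2}^{J+1}(\nabla^2d_j^i)^2,\qquad
\cN^2=\|z\|^2+|\Psi_\out|^2+|\theta|^2+\cD .
\]
Let a dot denote the difference quotient between $t^n$ and $t^{n+1}$. At a boundary node, $\dot V=-R(V)\Lambda(V)\bar d+O(Mh)$, with $\bar d$ taken on the adjacent edge. By Step 1 it follows that
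\[
|\dot e_\inn+\bar\Lambda\Psi_\inn|+|\dot e_\out+\bar\Lambda\Psi_\out|
\le C\big(\varepsilon|\Psi_\inn|+\varepsilon\cN+Mh\big).
\]
The boundary conditions give $\dot U_\inn=K_U\dot U_\out$ and $\dot V_\inn=K_V\dot V_\out+O(Mh)$, where $K_U$ and $K_V$ are means of $G'$. They satisfy $K_U=K+O(\varepsilon)$ and $|K_U-K_V|\le C(\max_j|e_j|+h)$. As $|\dot V|\le C\min(\varepsilon,M)$, subtraction yields
\begin{equation}\label{eq:Psibc}
\bar\Lambda\Psi_\inn=K\bar\Lambda\Psi_\out+O(\varepsilon\cN+Mh).
\end{equation}

Because $\nabla d_1=\nabla d_{J+1}=0$, the differences $\nabla d_j$ on the first and last three edges are $O(\sqrt{\cD})$. Moreover $z_1=\Psi_0-\theta$ and $z_J=\Psi_J-\frac{1-\nu_J}2S_J$. Put $\hat z_j=z_j-\nu_j\nabla\Psi_j$. Using also $\|\nabla d\|\le2\|z\|+CMh$, we obtain
\begin{equation}\label{eq:traces}
|z_1|+|z_J|+|\hat z_1|+|\hat z_J|+\|\Psi\|+\|\hat z\|\le C(\cN+Mh).
\end{equation}
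Finally, summation by parts and \eqref{eq:dbar} give
\[
\|\nabla z\|^2=-h\sum_{j=1}^Jz_j\cdot\nabla^2z_{j+1}\le Ch^{1/2}\|z\|\big(\sqrt{\cD}+Mh\big),
\]
and therefore
\begin{equation}\label{eq:interp}
\|\nabla d\|\le C(h^{1/4}\cN+Mh).
\end{equation}

\emph{Step 3: the equation for $z$.} We claim that $z_j^{n+1}=\hat z_j+\eta_j$ with
\begin{equation}\label{eq:eta}
\Big(h\sum_{j=2}^{J-1}|h^{-1}\eta_j|^2\Big)^{1/2}+|\eta_1|+|\eta_J|\le C(\varepsilon\cN+Mh).
\end{equation}
For $2\le j\le J-1$, subtract \eqref{eq:dbareq} from \eqref{eq:djohn}. This gives
\begin{equation}\label{eq:etaint}
|h^{-1}\eta_j|\le C\Big((|e_j|+h)\,h^{-1}\big(|\nabla\bar d_j|+|\nabla\bar d_{j+1}|\big)+\varepsilon(|z_j|+|e_j|+\chi_j)+|\tau_j|\Big).
\end{equation}
The required bound follows from Step 1 and $\|\chi\|\le C(\|z\|+Mh)$.

For $j\in\{1,J\}$ use \eqref{eq:dplus}. At the boundary node insert the expansion of Step 2, and at the neighbouring node freeze the coefficients of $W$ at edge $j$. The result is
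\[
d_j^{n+1}=d_j-\nu_j\nabla\Phi_j+O\big(\varepsilon|\theta|+\varepsilon h\max_k|d_k|\big).
\]
Here $h\max_k|d_k|\le\|z\|+CMh$. Since $\bar d_j^{n+1}-\bar d_j+\nu_j\nabla\bar d_j=O(Mh)$, the claim is proved.

\emph{Step 4: the energy balance.} Let $\cR$ denote any quantity with
\[
|\cR|\le C(\cN+Mh)\big((\varepsilon+h^{1/4})\cN+Mh\big).
\]
By \eqref{eq:traces}, \eqref{eq:eta} and \eqref{eq:id}, with $\omega_j=P_jc_j$,
\begin{equation}\label{eq:balance}
\frac{\cL^{n+1}-\cL^n}h=-\sum_i\sum_{j=1}^JP_j\nu_j\nabla(\Psi^2)_j
-\sum_i\sum_{j=1}^J\omega_j\nabla\Psi_j(\nabla\Psi_j-S_j)+\cR .
\end{equation}
For one family the first term equals
\[
P_1\nu_1\Psi_0^2-P_{J+1}\nu_J\Psi_J^2+\sum_{j=1}^J\nabla(P\nu)_{j+1}\Psi_j^2 .
\]
Summed over the families, the two boundary terms give
\[
\lambda\Big(|Q\bar\Lambda\Psi_\inn|^2-\big|Qe^{-\gamma'|\bar\Lambda|^{-1}}\bar\Lambda\Psi_\out\big|^2\Big)+\cR
\le-\kappa|\Psi_\out|^2+\cR,
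\]
by \eqref{eq:Psibc} and \eqref{eq:Q}. In the remaining sum we have $\nabla(P\nu)_{j+1}=-\dt\,(2\gamma'+O(\varepsilon+h))P_j$ and $|\Psi_j-z_j|\le|S_j|$. By \eqref{eq:interp} these sums contribute $-2\gamma'\lambda\cL^n+\cR$.

\emph{Step 5: the dissipation.} Fix a family and put $\Gamma=\Phi-\sigma+\Psi$. Then
\[
\nabla\Psi_j(\nabla\Psi_j-S_j)=\nabla\Phi_j(\nabla\Phi_j-S_j)-\nabla\bar d_j\nabla\Gamma_j .
\]
Since $\nabla\bar d_1=0$, summation by parts gives
\[
\sum_{j=1}^J\omega_j\nabla\bar d_j\nabla\Gamma_j
=\omega_J\nabla\bar d_J\,\Gamma_J-\omega_2\nabla\bar d_2\,\Gamma_1-\sum_{j=2}^{J-1}\nabla(\omega\nabla\bar d)_{j+1}\Gamma_j .
\]
We have $\nabla\omega_j=O(h)$ and, for $j\ge1$, $|\Gamma_j|\le|z_j|+C(|\nabla d_j|+|\nabla d_{j+1}|)$. By \eqref{eq:dbar} and \eqref{eq:traces} the right-hand side is bounded by $CMh(\cN+Mh)$, so it is of type $\cR$.

Let $X_j$ be the quantity in Lemma~\ref{lem:diss} with $\nu=\nu_j$. Then $\nabla\Phi_j=X_j+O(h|S_{j-1}|)$ for $2\le j\le J$. At the ends,
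\[
\nabla\Phi_1=X_1-\theta,\qquad X_1=\tfrac{1-\nu_1}2S_1,\qquad X_{J+1}=-\tfrac{1-\nu_J}2S_J,\qquad S_{J+1}=0 .
\]
Multiply \eqref{eq:diss}, with $\nu=\nu_j$, by $\omega_j$ and sum over $1\le j\le J+1$. By (a) we have $H_0=H_{J+1}=0$, and the terms in $H$ add up to $O(\|\nabla d\|^2)$. We obtain
\begin{align*}
\sum_{j=1}^J\omega_j\nabla\Phi_j(\nabla\Phi_j-S_j)\ge{}&
\sum_{j=1}^{J+1}\omega_j\Big(\frac{1-\nu_j}4D_j^++\frac{\nu_j}4D_j^-\Big)+\omega_1(\theta^2+\nu_1\theta S_1)\\
&-\omega_{J+1}\frac{(1-\nu_J)^2}4S_J^2-C\|\nabla d\|^2 .
\end{align*}
By (c), $S_J^2\le D_{J+1}^+$ and $\nu_1|\theta S_1|\le\sqrt{\nu_1}\,(\theta^2+\frac{\nu_1}4D_1^-)$. The numbers $\nu_j$ lie in a compact subset of $(0,1)$, so both terms are absorbed with a margin. By (b) and \eqref{eq:interp}, the sum over all families is at least $\kappa(\cD+|\theta|^2)+\cR$.

Returning to \eqref{eq:balance} and using $\gamma'>\gamma$, we arrive at
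\[
\frac{\cL^{n+1}-\cL^n}{\dt}\le-2\gamma\cL^n-\kappa\cN^2+\cR .
\]
For small $\varepsilon$ and $h$, Young's inequality gives $\cR\le\kappa\cN^2+CM^2h^2$. This is \eqref{eq:step}.
\end{proof}

An $H^3$ solution can serve as the comparison function. An $H^2$ solution has to be smoothed first, and we smooth in time in order to respect the boundary.

\begin{lem}[Smoothing]\label{lem:smooth}
Let $u$ solve \eqref{eq:pde}, \eqref{eq:bc}, and let $E(t)=\sup_{[t,t+1]}[u]_2$ be sufficiently small. For $h\le1$ there is a function $V$ whose residuals $\varrho,b$ satisfy, at every time $t\ge0$,
\[
[V]_2\le CE,\qquad [V]_3\le CEh^{-1/2},\qquad
\|V-u\|_{H^1}+\|\varrho\|_{H^1}+|b|+|b'|\le CEh^{1/2}.
\]
\end{lem}

\begin{proof}
Choose a non-negative $\phi\in C_c^\infty(0,1)$ with integral one, and write
\[
\langle v\rangle(t)=\int_0^1\phi(\tau)\,v(t+\sqrt h\,\tau)\,d\tau .
\]
Since $f'(0)$ is invertible, $f$ has a local inverse $g$. Put $y=f(u)$ and $V=g(\langle y\rangle)$. The bounds on $[V]_2$ and $\|V-u\|_{H^1}$ follow from $[y]_2\le CE$. As $y_x=-u_t$, every third derivative of $y$ is the time derivative of a second derivative of $y$ or of $-u$. Moving this time derivative onto $\phi$ gives the bound on $[V]_3$.

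The identity $y_x=-u_t$ also shows that $\varrho=\partial_t\big(g(\langle y\rangle)-\langle g(y)\rangle\big)$. The derivatives of $g(y)$ of order at most two consist of Lipschitz functions of $(y,\partial y)$ and of terms $g'(y)\partial^2y$. On the averaging interval, $(y,\partial y)$ differs from its mean by $O(E\sqrt h)$ in $L^2$, and $g'(y)$ differs from $g'(\langle y\rangle)$ by $O(E\sqrt h)$ in $L^\infty$. Hence $[g(\langle y\rangle)-\langle g(y)\rangle]_2\le CE\sqrt h$, which bounds $\varrho$.

Finally, \eqref{eq:bc} has the form $\mathcal G(Y)=0$ with $\mathcal G$ smooth, $Y=(y(\cdot,0),y(\cdot,1))$ and $|Y'|\le CE$. Thus $b=\mathcal G(\langle Y\rangle)-\langle\mathcal G(Y)\rangle$ and $b'=\mathcal G'(\langle Y\rangle)\langle Y'\rangle-\langle\mathcal G'(Y)Y'\rangle$. Both are $O(E\sqrt h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\gamma<\gamma'<\gamma_*$ and take $\varepsilon$ from Proposition~\ref{prop:step}. Decrease $\beta$ in Theorem~\ref{thm:cont} so that $\beta<\gamma$, and put $E_n=e^{-\beta t^n}\|u_0\|_{H^s}$. For $s=3$ let $V=u$. For $s=2$ let $V$ be given by Lemma~\ref{lem:smooth}. If $\delta$ is small, \eqref{eq:V} holds on $[t^n,t^{n+1}]$ with $Mh=CE_nh^{(s-1)/2}$.

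\emph{The gradient bound.} We show by induction that $\|U^n\|_{W_h^{1,\infty}}\le\varepsilon$. For small $\delta$ this is true for $n=0$, and \eqref{eq:equiv} gives $\cL^0[V]\le CE_0^2h^{s-1}$. Suppose it is true at all levels before $n$. Iteration of \eqref{eq:step} yields
\begin{equation}\label{eq:zbound}
\|z^n\|\le CE_nh^{(s-1)/2},
\end{equation}
with $C$ independent of $n$, $h$ and $\delta$, because $\beta<\gamma$. Since $s\ge2$,
\[
\max_j|d_j^n|\le\max_j|\bar d_j^n|+h^{-1/2}\|z^n\|\le CE_n .
\]
We also know that $\max_j|U_j^n|\le C\varepsilon$. So \eqref{eq:poincare} applies with $V=0$, and $\|U^n\|_{W_h^{1,\infty}}\le CE_n\le C\delta$. Choosing $C\delta\le\varepsilon$ closes the induction and proves \eqref{eq:lip}. The $H_h^1$ part of \eqref{eq:error} follows from \eqref{eq:equiv}, \eqref{eq:zbound} and Lemma~\ref{lem:smooth}.

\emph{The decay rate.} Take $s=2$. Proposition~\ref{prop:step} now applies at every step with $V=0$ and $M=0$ as well. It gives $\cL^n[0]\le e^{-2\gamma t^n}\cL^0[0]$. By \eqref{eq:equiv} this is \eqref{eq:decay}, and (i) is proved.

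\emph{The $L^2$ error.} From now on $e=U^n-u(t^n)$, $u_j=u(t^n,x_j)$ and $\cE=E_nh^{s/2}$. The estimates above and \eqref{eq:dbar} give
\[
\|e\|_{H_h^1}+\|\nabla d\|\le C\cE h^{-1/2}.
\]
The truncation error of the Lax--Wendroff scheme on $u$ has norm at most $CE_nh^{s-1}\le C\cE$, by Taylor's formula with integral remainder and \eqref{eq:sample}. The function $F^{LW}(u,v)-f(v)$ is a smooth matrix times $v-u$. Hence \eqref{eq:flux} gives
\[
F_j-F^{LW}(u_{j-1},u_j)=f(U_j)-f(u_j)+g_j,\qquad
\|g\|\le Ch\big(\|e\|_{H_h^1}+\|\nabla d\|\big).
\]
The difference quotient of $f(U_j)-f(u_j)-f'(u_j)e_j$ has norm at most $C\|e\|_{H_h^1}^2\le C\cE$. Therefore, for $1\le j\le J-1$,
\begin{equation}\label{eq:eeq}
e_j^{n+1}=e_j-\lambda f'(u_j)\nabla e_{j+1}-\lambda\nabla g_{j+1}+\dt\,\tau_j,
\qquad\|\tau\|\le C(\delta\|e\|+\cE),
\end{equation}
and
\begin{equation}\label{eq:small}
\sum_{j=1}^J\big(|\nabla e_j|^2+|g_j|^2\big)+\sum_{j=1}^{J-1}|e_j^{n+1}-e_j|^2+h\max_j|e_j|^2\le C\cE^2 .
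\end{equation}

Let $\Sigma=L(u)^\top\diag(P^i(x)/\bar a_i^2)L(u)$ and $N=\Sigma f'(u)$. Both matrices are symmetric, with $\partial_t\Sigma=O(\delta)$ and $\partial_xN=-2\gamma'\Sigma+O(\delta)$. Put $\cK^n=h\sum_{j=1}^{J-1}e_j^\top\Sigma(t^n,x_j)e_j$. Multiply \eqref{eq:eeq} by $2e_j^\top\Sigma_j$, use
\[
2e_j^\top N_j\nabla e_{j+1}=e_{j+1}^\top N_je_{j+1}-e_j^\top N_je_j+O(|\nabla e_{j+1}|^2),
\]
and sum by parts here and in the term containing $g$. With \eqref{eq:small} we obtain
\begin{align*}
\frac{\cK^{n+1}-\cK^n}{\dt}\le{}&-2\gamma'\cK^n+e_0^\top N_0e_0-e_J^\top N_Je_J\\
&+C(\delta+h)\|e\|^2+C\cE\big(\|e\|+|e_0|+|e_J|+\cE\big).
\end{align*}
Since $e_\inn=(K+O(\delta))e_\out$, inequality \eqref{eq:Q} bounds the two boundary terms by $-\kappa(|e_0|^2+|e_J|^2)$. Also $\|e\|^2\le C(\cK^n+\cE^2)$ by \eqref{eq:small}. For small $\delta$ and $h$ it follows that
\[
\cK^{n+1}\le(1-2\gamma\dt)\cK^n+C\dt\,E_n^2h^s .
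\]
As $\cK^0=0$ and $\beta<\gamma$, we conclude that $\|e\|\le CE_nh^{s/2}$.
\end{proof}

Smallness was needed at the boundary and for the decay. On a finite time interval without boundaries it can be dropped, together with the condition on the signs of the speeds.

\begin{thm}[Smooth solutions of any size]\label{thm:periodic}
Let $f$ be smooth on an open set $\Omega\subset\R^m$. Let $A$ be a smooth Roe matrix which has smooth real eigenvalues and a smooth basis of eigenvectors near the diagonal of $\Omega\times\Omega$. Let $u\in C([0,T];H^3(\R/\mathbb Z))$ be a solution of $\partial_tu+\partial_xf(u)=0$ with values in $\Omega$, and assume that $\lambda|a^i(u(t,x))|<1$ for all $i,t,x$. Then, for small $h$, the periodic scheme $U^{n+1}=U^*$ with $U_j^0=u(0,x_j)$ is defined for $t^n\le T$, and
\[
\|U^n-u(t^n)\|\le Ch^{3/2},\qquad \|U^n-u(t^n)\|_{H_h^1}\le Ch,
\]
with $C$ independent of $n$ and $h$.
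\end{thm}

\begin{proof}
Take $V=u$ and $e=U^n-u(t^n)$. Constants may now depend on $u$ and $T$, and sums extend over one period. Assume inductively that $\|e\|_{W_h^{1,\infty}}\le h^{1/4}$ up to level $n$, and put $\cN_n^2=\|z^n\|^2+\|e^n\|^2+h^2$.

The states lie in a compact subset of $\Omega$, their difference quotients are bounded, and the $\nu_j$ stay away from one. The proof of Lemma~\ref{lem:john} used only the Lipschitz continuity of $\nu^\pm$. So that lemma and \eqref{eq:dbar}, \eqref{eq:dbareq}, \eqref{eq:ez}, \eqref{eq:etaint} hold on every edge, with $\varepsilon$ and $M$ replaced by constants. On each edge we use the orientation given by the sign of $a_j$. It follows that
\[
\|e\|_{H_h^1}+\|\nabla d\|+\|\Psi\|+\|\hat z\|\le C\cN_n,\qquad \|z^{n+1}-\hat z\|\le Ch\cN_n .
\]
By \eqref{eq:id}, the edges with $a_j>0$ contribute
\[
-\sum_j\nu_j^+\nabla(\Psi^2)_j-\sum_j\omega_j\nabla\Psi_j(\nabla\Psi_j-S_j),\qquad \omega_j=\nu_j^+(1-\nu_j)\ge0,
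\]
to $\sum_j(\hat z_j^2-z_j^2)$. The increments of $\nu^+$, $\nu$ and $\omega$ are $O(h)$, so the first sum is $O(\cN_n^2)$. In the second we argue as in Step 5. The term in $\Gamma$ is $O(h\cN_n)$, and Lemma~\ref{lem:diss} gives $\sum_j\omega_j\nabla\Phi_j(\nabla\Phi_j-S_j)\ge-C\|\nabla d\|^2$. The edges with $a_j<0$ are treated by reflection. Thus $\|z^{n+1}\|^2\le\|z^n\|^2+Ch\cN_n^2$.

By \eqref{eq:W} we also have $\|e^{n+1}-e^n\|\le Ch\cN_n$. Hence $\cN_{n+1}^2\le(1+Ch)\cN_n^2$. As $\cN_0\le Ch$, we obtain $\cN_{n+1}\le Ch$. In particular $z^{n+1}$ and $e^{n+1}$ are $O(h^{1/2})$ in the maximum norm. Now \eqref{eq:ez} gives $\|e^{n+1}\|_{W_h^{1,\infty}}\le Ch^{1/2}$, which closes the induction, and $\|e^{n+1}\|_{H_h^1}\le Ch$.

Finally, \eqref{eq:eeq} and \eqref{eq:small} hold with $\cE=h^{3/2}$ and with a constant in place of $\delta$. The computation for $\cK$, with $\Sigma=L(u)^\top L(u)$ and no boundary terms, gives $\cK^{n+1}\le(1+C\dt)\cK^n+C\dt\,h^3$. This proves the $L^2$ estimate.
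\end{proof}

We return to the feedback problem and show that on fine meshes the limiter provides no additional uniform decay.

\begin{prop}[Optimality of the rate]\label{prop:opt}
Under the assumptions of Theorem~\ref{thm:main}, suppose that Definition~\ref{def:stab} holds with a rate $\gamma$. Then $\gamma\le-\operatorname{Re}\zeta$ for every root of $\det(I-Ke^{-\zeta|\bar\Lambda|^{-1}})=0$. In particular $\gamma\le\gamma_*$ if $K$ has non-negative entries, or if $m\le5$ and the numbers $1/|\bar a_i|$ are rationally independent.
\end{prop}

\begin{proof}
Choose $y\ne0$ with $y^\top K=y^\top e^{\zeta|\bar\Lambda|^{-1}}$, and put
\[
I(t)=\sum_i\frac{y_i}{|\bar a_i|}\int_0^1e^{\zeta\xi_i(x)/|\bar a_i|}u^i(t,x)\,dx .
\]
Integration by parts gives $I'=\zeta I+O(\|u\|_{H^1}^2)$. Take $u_0=\epsilon\phi$, with $\phi\in C_c^\infty((0,1);\R^m)$ chosen so that $I(0)=\epsilon I_0\neq0$. For fixed $t$, Theorem~\ref{thm:cont} gives $I(t)=\epsilon I_0e^{\zeta t}+O(\epsilon^2)$. By \eqref{eq:error} we may let $h\to0$ in \eqref{eq:decay}, which gives $|I(t)|\le C\epsilon e^{-\gamma t}$. Divide by $\epsilon$, let $\epsilon\to0$ and then let $t\to\infty$. This proves the first assertion.

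Assume $\gamma_*<\infty$. For non-negative matrices $\rho_2$ equals the spectral radius, which is an eigenvalue by the Perron--Frobenius theorem. Hence $\zeta=-\gamma_*$ is a root.

In the second case suppose $\gamma_*<\gamma_1<\gamma$. The characteristic roots of the linear system with feedback matrix $K_1=Ke^{\gamma_1|\bar\Lambda|^{-1}}$ have real part at most $\gamma_1-\gamma<0$. By Silkowski's theorem \cite[Chapter 9, Theorem 6.1]{HL}, the largest spectral radius of $ZK_1$ over diagonal unitary $Z$ is then less than one. For $m\le5$ this number equals $\rho_2(K_1)$ \cite{CBN}, which contradicts \eqref{eq:gammastar}.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the results for the test problems of \cite{BW} and for a system without a diagonal form. No computations are involved. Throughout, \eqref{eq:cfl} is assumed and the mesh is sufficiently fine.

\subsection{Example 1 - linear wave equation}

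Here $\bar\Lambda=\diag(1,-1)$ and $K=e^{-\mu/2}I$ with $\mu>0$, so that $2\gamma_*=\mu$. For linear $f$ and $G$, with $A=\bar\Lambda$ and $R=I$, the scheme commutes with multiplication by constants. Proposition~\ref{prop:step} with $V=0$ therefore needs neither smallness nor smoothness. For every $\eta<\mu$ and all grid data satisfying the boundary condition, $\cL^n[0]\le e^{-\eta t^n}\cL^0[0]$.

\subsection{Example 2 - isothermal Euler and Saint-Venant equations}

The states considered in \cite{BW} have the speeds $1.2$ and $-0.8$ for the gas, and approximately $8.761$ and $-3.761$ for the channel. Let $u$ be the vector of linearised Riemann invariants, and keep the full nonlinear flux. For $K=e^{-\mu/2}I$ we find $2\gamma_*=\alpha\mu$ with $\alpha=\min_i|\bar a_i|$. This is the limit of the rates obtained in \cite{BW} for the linearised equations and a first-order scheme. By Theorem~\ref{thm:main} and Proposition~\ref{prop:opt}, it is exactly the supremum of the mesh-uniform rates of $\|U^n\|_{H_h^1}^2$ for the nonlinear equations with small data.

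The theorem also covers
\[
K=k\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad \tfrac12<k<\tfrac1{\sqrt2},
\]
for which $\rho_2(K)=\sqrt2\,k<1$, although $K$ is not a contraction in any weighted maximum norm \cite{CN}.

\subsection{Example 3 - Euler equations}

A subsonic state of a polytropic gas, with velocity $\bar v>0$ and sound speed $\bar c$, has the speeds $\bar a_1=\bar v-\bar c<0$, $\bar a_2=\bar v$ and $\bar a_3=\bar v+\bar c$. In the characteristic variables of this state consider the feedback
\[
u^i(t,0)=k_iu^1(t,0)\quad(i=2,3),\qquad u^1(t,1)=l_2u^2(t,1)+l_3u^3(t,1),
\]
with positive gains. Then $\rho_2(K)^2=k_2l_2+k_3l_3$. If this number is less than one, Theorem~\ref{thm:main} applies. The supremum of the mesh-uniform rates is the solution $\gamma_*$ of
\[
\sum_{i=2,3}k_il_i\exp\Big(\gamma_*\Big(\frac1{|\bar a_1|}+\frac1{\bar a_i}\Big)\Big)=1 .
\]

\section{Conclusion}

For strictly hyperbolic systems with non-zero speeds, the Roe scheme with the minmod limiter inherits the local exponential stability given by $\rho_2(K)<1$. This holds for small compatible $H^2$ data and CFL numbers less than one, uniformly on fine meshes and with every rate below $\gamma_*$. It answers the question on higher-order schemes raised in \cite{BW} for this scheme, in the nonlinear setting. The same estimates give convergence of order $3/2$ for $H^3$ solutions, which we do not claim to be optimal. Lemma~\ref{lem:diss} uses the particular form of the minmod function. Other limiters, source terms and solutions with shocks are not covered.

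\begin{thebibliography}{99}

\bibitem{BH} M.~K. Banda and M.~Herty. Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws. \emph{Math. Control Relat. Fields}, 3:121--142, 2013.

\bibitem{BW18} M.~K. Banda and G.~Y. Weldegiyorgis. Numerical boundary feedback stabilisation of non-uniform hyperbolic systems of balance laws. \emph{Internat. J. Control}, 2018. doi:10.1080/00207179.2018.1509133.

\bibitem{BW} M.~K. Banda and G.~Y. Weldegiyorgis. The effect of artificial viscosity on numerical boundary feedback control of linear hyperbolic systems. arXiv:2006.02484, 2020.

\bibitem{BC} G.~Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.

\bibitem{CMS} C.~Canc\`es, H.~Mathis, and N.~Seguin. Error estimate for time-explicit finite volume approximation of strong solutions to systems of conservation laws. arXiv:1602.02128, 2016.

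\bibitem{CHK} S.~Chu, M.~Herty, and A.~Kurganov. Numerical analysis of stabilization for random hyperbolic systems of balance laws. arXiv:2505.08511, 2025.

\bibitem{CBN} J.-M. Coron, G.~Bastin, and B.~d'Andr\'ea-Novel. Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems. \emph{SIAM J. Control Optim.}, 47:1460--1498, 2008.

\bibitem{CN} J.-M. Coron and H.-M. Nguyen. Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems. \emph{SIAM J. Math. Anal.}, 47:2220--2240, 2015.

\bibitem{Despres} B.~Despr\'es. Quadratic stability of flux limiters. \emph{ESAIM Math. Model. Numer. Anal.}; preprint hal-03275998, 2021.

\bibitem{GH} S.~Gerster and M.~Herty. Discretized feedback control for systems of linearized hyperbolic balance laws. \emph{Math. Control Relat. Fields}, 9(3), 2019.

\bibitem{GS} S.~G\"ottlich and P.~Schillen. Numerical discretization of boundary control problems for systems of balance laws: feedback stabilization. \emph{Eur. J. Control}, 35:11--18, 2017.

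\bibitem{HL} J.~K. Hale and S.~M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{HHMT} M.~Herty, K.~Hinzmann, S.~M\"uller, and F.~Thein. Numerical boundary control of multi-dimensional hyperbolic equations. arXiv:2410.21890, 2024.

\bibitem{HT} M.~Herty and F.~Thein. On the relation between approaches for boundary feedback control of hyperbolic systems. arXiv:2401.14137, 2024.

\bibitem{John} F.~John. Formation of singularities in one-dimensional nonlinear wave propagation. \emph{Comm. Pure Appl. Math.}, 27:377--405, 1974.

\bibitem{KPT} S.~Konyagin, B.~Popov, and O.~Trifonov. On convergence of minmod-type schemes. \emph{SIAM J. Numer. Anal.}, 42:1978--1997, 2005.

\bibitem{Leotta} F.~Leotta. Conditional a priori error estimates of finite volume and Runge--Kutta discontinuous Galerkin methods with abstract limiting for hyperbolic systems of conservation laws in 1D. arXiv:2506.13221, 2025.

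\bibitem{LeVeque} R.~J. LeVeque. \emph{Finite Volume Methods for Hyperbolic Problems}. Cambridge University Press, 2002.

\bibitem{PT} B.~Popov and O.~Trifonov. Order of convergence of second order schemes based on the minmod limiter. \emph{Math. Comp.}, 75:1735--1753, 2006.

\bibitem{Roe} P.~L. Roe. Approximate Riemann solvers, parameter vectors, and difference schemes. \emph{J. Comput. Phys.}, 43:357--372, 1981.

\bibitem{Strang} G.~Strang. Accurate partial difference methods II. Non-linear problems. \emph{Numer. Math.}, 6:37--46, 1964.

\bibitem{Sweby} P.~K. Sweby. High resolution schemes using flux limiters for hyperbolic conservation laws. \emph{SIAM J. Numer. Anal.}, 21:995--1011, 1984.

\end{thebibliography}

\end{document}
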